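# Best Basis Image Estimation with Tangent Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bandlet estimator is known to reach the minimax rate $\sigma^{2\alpha/(\alpha+1)}$, up to a logarithm, on images whose $\mathbf C^\alpha$ edges are nowhere tangent. We ask what happens when edges touch. One parabola touching a line keeps the risk above a multiple of $\sigma^{8/5}$. When the relative position of the edges is free, the maximum risk is $\sigma^{(4\alpha-2)/(3\alpha-1)}$ up to logarithmic factors. This is slower than the minimax rate for every $\alpha>1$, and it never reaches the curvelet rate $\sigma^{4/3}$. We then construct a dictionary of orthonormal bases, with a polynomial time best basis algorithm, whose thresholding estimator is nearly minimax for every position of the edges. It adapts to the regularity, to the number of edges and to the blur.

## 1. Introduction

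Dossal, Le Pennec and Mallat [10] estimate geometrically regular images, blurred or not, by thresholding in a best bandlet basis. Like the approximation theorems [13, 17] on which it rests, their risk bound excludes edges that meet tangentially, and its constant depends on the image. Yet a tangency appears as soon as a round object rests on a table. This paper shows that the exclusion is a limitation of the bandlets themselves, computes its cost, and removes it with another dictionary.

Section 2 sets out the statistical model and a class of images with no condition on the relative position of the edges. For transversal edges, the reference rate $\sigma^{2\alpha/(\alpha+1)}$ goes back to Korostelev and Tsybakov [12]. The curvelets of Candès and Donoho [4] are insensitive to tangencies, but their rate is that of $\alpha=2$. Bandlets were designed to go beyond this value.

Section 3 studies the bandlet estimator on this class. A bandlet basis follows one geometric flow in each dyadic square. Two close edges that are not parallel must either be separated by very small squares or share a flow that misses one of them. Theorem 2 deduces that, for each $\alpha>2$, the rate of [10] fails on a fixed image with two polynomial edges. Theorem 3 gives the exact exponent of the maximum risk: the estimator behaves as if the regularity were $2-1/\alpha$.

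Section 4 replaces the squares by curved trapezoids, so that a region can be cut along one edge and each part can then follow another. Dynamic programming over trapezoids was used for surface approximation by Agarwal and Suri [1], and we count the trapezoids with the random insertion argument of Mulmuley [14] and Paterson and Yao [15]. The last result, Theorem 5, gives the adaptive near minimaxity of the resulting estimator, uniformly over the class.

## 2. Images with tangent edges

### 2.1. White noise model and best basis thresholding

We observe $\mathrm dX=f\,\mathrm dx+\sigma\,\mathrm dW$ on $[0,1]^2$ through the coefficients $X_e=\langle f,e\rangle+\sigma W_e$, for $e$ in a space $V_N$ of dimension $N=n^2$. Here $n\ge2$ is a power of two.

Let $\mathcal D_N$ be a dictionary of orthonormal bases of $V_N$ with $K_N$ distinct vectors, and let $\mathcal C_N$ be the family of spaces spanned by a part of one basis. We fix $\lambda\ge7$ and put $T=\lambda\sigma\sqrt{\log K_N}$. The best basis estimator is

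$$F=\sum_{e\in\widehat{\mathcal B},\ |X_e|>T}X_e\,e,\qquad \widehat{\mathcal B}=\arg\min_{\mathcal B\in\mathcal D_N}\sum_{e\in\mathcal B}\min(X_e^2,T^2).$$

Our upper bounds use the following model selection inequality, which descends from [3, 9].

**Theorem 1** ([10, Theorem 1 and Appendix]). *For every $f\in L^2$,*

$$E\|f-F\|^2\le4\min_{\mathcal M\in\mathcal C_N}\big(\|f-P_{\mathcal M}f\|^2+T^2\dim\mathcal M\big)+64\,\sigma^2/K_N .$$

A sharp edge leaves an energy of order $1/n$ outside $V_N$. For the upper bounds we therefore take a finer resolution than in [10], namely

$$\sigma^{-2}\le n<2\sigma^{-2}.\tag{1}$$

The lower bounds hold for every $n$.

### 2.2. Minimax risk and geometric model

Let $\alpha>1$ and $q=\lceil\alpha\rceil-1$. The $\mathbf C^\alpha$ norm bounds the derivatives of order at most $q$ and the Hölder constants, with exponent $\alpha-q$, of those of order $q$. A *kernel of width $s$* is a function $h$ supported in $[-s,s]^2$ with $\|s^2h(s\,\cdot)\|_{\mathbf C^\alpha}\le L$. Up to a change of $L$, the convolution of kernels of widths $s$ and $s'$ is a kernel of width $s+s'$, as one sees by differentiating the wider factor.

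**Definition 1.** *A piece is a function $u(x)\,\mathbf 1\{x_1>\tau,\ x_2>\gamma(x_1)\}$, or the same with the coordinates exchanged, where $\tau\in[0,1]$, $u$ is supported in $[1/8,7/8]^2$, and $u$ and $\gamma$ have $\mathbf C^\alpha$ norms at most $L$. The class $\mathcal F_\alpha(G,L)$ consists of the images $f=\tilde f$ and $f=\tilde f\star h$, where $\tilde f$ is a sum of at most $G$ pieces and $h$ is a kernel of width $s\le1/16$.*

We put $s=0$ when there is no blur. The functions $x_1-\tau$ and $x_2-\gamma(x_1)$ of the pieces, or their exchanged versions, are the *edge functions* of $f$. The support condition only keeps boundary wavelets out of Section 3.

Apart from this condition, the model contains, for some $G$ and $L$, every image that agrees with a $\mathbf C^\alpha$ function on each region of a finite subdivision by $\mathbf C^\alpha$ arcs. The angles at the vertices may be zero. Indeed, cut the boundary of a region into graphs. The jump of its indicator across a graph is cancelled by adding $\pm\mathbf 1\{\tau<x_1\le\tau',\,x_2>\gamma(x_1)\}$ or its exchanged version. What remains jumps only across lines parallel to the axes, and is a combination of indicators of quadrants.

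The class contains a ball of $\mathbf C^\alpha$ functions, so its minimax risk is at least of order $\sigma^{2\alpha/(\alpha+1)}$ [12]. Wedgelets [8] and surflets [5] fit one edge per square. Neural networks handle arbitrary intersections of sharp edges for every $\alpha$ [11, 16], but their risk bounds concern the global minimizer of a nonconvex problem. The scattering estimator of [7] is studied numerically for $\alpha\le2$. For $\alpha>2$, we know of no published polynomial time estimator that is nearly minimax when the edges may touch and be blurred.

In what follows, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $\alpha,G,L,\lambda$ and on the fixed parameters of the dictionary. They never depend on $s$, $n$, $\sigma$ or the position of the edges.

### 2.3. Local polynomial approximation

Given a width $b$, we say that an edge function $\varphi$ is *far* on a set $E$ if $\varphi\ge(L+1)b$ throughout $E$, or $\varphi\le-(L+1)b$ throughout $E$. The next lemma is a form of the regularity along a blurred edge used in [13, 17].

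**Lemma 1.** *Let $f=\tilde f\star h$, where $h$ has width $b\le1$, and let $0<\rho\le1$. Suppose that $\operatorname{diam}E\lesssim\rho b^{1/\alpha}$, and that each edge function is either far on $E$ or has oscillation $O(\rho b)$ on $E$. Then there is a polynomial $P$ of degree at most $q^2$ such that $|f-P|\lesssim\rho^\alpha$ on $E$.*

*On any set $E$ where all edge functions are far, the same holds with error $O((\operatorname{diam}E)^\alpha)$.*

*Proof.* By linearity, consider one piece. If one of its two edge functions is far and negative, then $f=0$ on $E$. If one is far and positive, the corresponding inequality can be dropped from the piece without changing $f$ on $E$.

If both are dropped, $f=u\star h$ on $E$, and Taylor's formula gives the error $O((\operatorname{diam}E)^\alpha)$. If neither is far, then $\operatorname{diam}E\lesssim\rho b$, and we apply Taylor's formula to $f(b\,\cdot)$, whose $\mathbf C^\alpha$ norm is bounded.

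In the remaining case, after a possible exchange of coordinates, $f=(u\mathbf 1\{x_2>\gamma(x_1)\})\star h$ and $|x_2-\gamma(x_1)|\lesssim b$ on $E$. Take $x^0\in E$, let $g$ be the Taylor polynomial of degree $q$ of $\gamma$ at $x^0_1$, and write

$$x_1=x_1^0+b^{1/\alpha}\xi,\qquad x_2=g(x_1)+b\eta .$$

In the coordinates $(\xi,\eta)$, the set $E$ is bounded and has diameter $O(\rho)$. With $H=b^2h(b\,\cdot)$ and $y=x_1-b\zeta_1$, the convolution equals

$$\int_{-1}^1\!\int_0^\infty u\big(y,\gamma(y)+b\zeta_2\big)\,H(\zeta_1,\eta-\zeta_2+\omega)\,\mathrm d\zeta_2\,\mathrm d\zeta_1,\qquad \omega=\frac{g(x_1)-g(y)}b+\frac{(g-\gamma)(y)}b .$$

The first term of $\omega$ is a polynomial in $\xi$ with bounded coefficients. The second has a bounded $\mathbf C^\alpha$ norm in $\xi$ on bounded intervals, by Taylor's formula and $b\le b^{1/\alpha}$. Only a bounded range of $\zeta_2$ contributes. Products and compositions preserve $\mathbf C^\alpha$, so the integral has a bounded $\mathbf C^\alpha$ norm in $(\xi,\eta)$ on bounded sets. Its Taylor polynomial of degree $q$ has error $O(\rho^\alpha)$ on $E$, and has degree at most $q^2$ in $x$. ∎

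## 3. Bandlet estimation and tangent edges

### 3.1. Bandlet bases

We recall the bases of Peyré and Mallat [17] used in [10], and fix our conventions. They start from a separable orthonormal basis of compactly supported $\mathbf C^2$ wavelets with $p\ge2$ vanishing moments. At a dyadic scale $\delta$, the detail space $W^o_\delta$ is spanned by the wavelets $\psi^o_{\delta,k}(x)=\delta^{-1}\psi^o(x/\delta-k)$, modified near the boundary. The space $V_N$ collects the scales $\delta>1/n$. For $f\in\mathcal F_\alpha(G,L)$,

$$\|P_{W^o_\delta}f\|^2\lesssim\delta.\tag{2}$$

Indeed, for $\tilde f$ and its translates, $O(1/\delta)$ coefficients are $O(\delta)$ and the others are $O(\delta^2)$. Minkowski's inequality extends the bound to $\tilde f\star h$.

In each detail space, the indices $k$ are partitioned into dyadic squares. Each square receives a *flow*, that is, an orientation and a polynomial $g$ of degree at most $p$, taken from a list of size $N^{O(1)}$. The flow orders the indices lexicographically by the coordinates $(k_2-g(k_1),k_1)$, or by $(k_1-g(k_2),k_2)$ for the second orientation. A *band* is an interval for this order. A square without flow is treated as a union of squares with one index.

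The square is halved recursively into bands. The transform of Alpert [2] then produces an orthonormal basis adapted to the functions that are polynomials of degree less than $p$, in the flow coordinates, on these bands. We use two properties of the dictionary.

- **(B1)** The wavelet coefficients of a bandlet are supported on at most two bands of its square. On each of them, they are a polynomial in $k$ of degree at most $p^2$.
- **(B2)** Each direction is within an angle $O(1/n)$ of an affine flow of the list. For such a flow, the restriction of an affine function to any band is a combination of $O(\log N)$ bandlets.

The last assertion holds because, at each level of the halving, only the two bands containing the ends of the given band contribute. The lower bounds use (B1) and not (B2).

### 3.2. Two edges and one flow

Consider two edges at distance $d$ that make an angle $\theta$. Separating them takes about $1/d$ squares per unit length. If they share a flow, resolving both at the scale $\delta$ takes about $\theta/\delta$ bands per unit length. Lemma 2 below turns this into a lower bound.

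Fix an orientation $o$, and let $\psi=\psi^o$ be supported in $[-\kappa_0,\kappa_0]^2$. The function

$$\Psi(y)=\int\mathbf 1\{\zeta_2-\zeta_1\le y\}\,\psi(\zeta)\,\mathrm d\zeta$$

is Lipschitz and supported in $[-2\kappa_0,2\kappa_0]$. It is not zero, because the Fourier transform of $\Psi'$ is a product of two nonzero entire functions.

Choose a rational $y_*$ with odd denominator such that $\Psi(y_*)\ne0$. Choose an integer $i\ge1$ such that $2^iy_*-y_*\in\mathbb Z$ and $c_*=2^{-i}y_*$ satisfies $|c_*|\le1/100$. The scales $\delta=2^{-ij}$, $j\ge1$, will be called *admissible*. They satisfy $c_*/\delta\in y_*+\mathbb Z$.

Let $u$ be smooth, supported in $[1/8,7/8]^2$ and equal to $1$ on $[1/4,3/4]^2$. For a gap function $\Delta\ge0$, the image

$$f_\Delta(x)=u(x)\,\mathbf 1\{0<x_2-x_1-c_*\le\Delta(x_1)\}$$

is a sum of two pieces. A *ramp* is an interval of $[0.4,0.6]$ on which

$$d\le\Delta\le Ad,\qquad\theta\le|\Delta'|\le A\theta,$$

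where $A$ is a constant. We consider an admissible $\delta$ and disjoint ramps of total length $\ell$. We assume that $d$, $\theta$ and $\delta/d$ are small enough, and that each ramp is longer than a large enough multiple of $\delta/\theta$, in terms of $\psi$, $p$ and $A$.

Put $D(z)=\Delta(\delta z)/\delta$ and $\kappa=6\kappa_0+p^2+2$. The *height* of an index is $v=k_2-k_1-c_*/\delta\in\mathbb Z-y_*$. On a ramp dilated by $1/\delta$, consecutive points where $D$ is an integer are at most $1/\theta$ apart. We can thus select $\asymp\ell\theta/\delta$ such points $z$, at least $5\kappa/\theta$ apart and at least $3\kappa/\theta$ from the ends of their ramps. Each of them defines a *tile*, made of an upper and a lower *probe*:

$$U_z=\{k:|k_1-z|\le2\kappa/\theta,\ v=D(z)-y_*\},\qquad L_z=\{k:|k_1-z|\le2\kappa/\theta,\ |v|\le\kappa\}.$$

A *cut* divides a square, for a given flow, into the indices that come after some index $k^0$ and the others. By (B1), the bands of a bandlet are delimited by at most four cuts. The whole dictionary has $N^{O(1)}$ cuts.

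Put $w=k_1$ for the first orientation and $w=k_2$ for the second. The flow lines are then graphs $v=P(w)$, where $P$ has degree at most $p$ and $P'$ is the same for all the flow lines of a square. A cut sorts the indices by the sign of $v-P(w)$, for the flow line through $k^0$, and by $w$ when this quantity vanishes.

The *$w$-range* of a set of indices is the smallest real interval that contains its values of $w$. A cut with nonconstant $P$ *hits* $U_z$ if $P(w)=D(z)-y_*$ for some $w$ in the $w$-range of $U_z$. It hits a ramp if it hits one of its upper probes.

**Lemma 2.** *Let $F$ be a combination of vectors of one bandlet basis. Suppose that $M$ of these vectors belong to squares of $W^o_\delta$ that meet a probe, that they occupy $\nu$ squares, and that each of their cuts hits at most $\Lambda\ge1$ ramps. There is $c_1>0$, depending only on $\psi,p,A$, such that*

$$\nu\Big(1+\frac{d\theta}\delta\Big)+\Lambda M\le c_1\frac{\ell\theta}\delta\quad\Longrightarrow\quad\|f_\Delta-F\|^2\ge c_1\ell\delta.$$

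*Proof.* Let $\delta c[k]$ and $\delta a[k]$ be the coefficients of $f_\Delta$ and $F$ in $W^o_\delta$. On the probes,

$$c[k]=\int\mathbf 1\{\zeta_2-\zeta_1\le D(k_1+\zeta_1)-v\}\,\psi(\zeta)\,\mathrm d\zeta-\Psi(-v).$$

The integral equals $\Psi(D(k_1)-v)+O(\theta)$, and it vanishes when $|D(k_1)-v|>3\kappa_0$.

We first show that, on any probe and for any polynomial $\pi$ of degree at most $p^2$,

$$\sum_k|c[k]-\pi(k)|^2\gtrsim1/\theta.\tag{3}$$

In each column of $L_z$, we have $c[k]=-\Psi(-v)$. This fixed sequence is nonzero and has more than $p^2$ zeros, so it is at a positive distance from the polynomials. Summing over the columns gives (3).

On $U_z$, we have $|c[k]|\ge|\Psi(y_*)|/2$ when $\theta|k_1-z|$ is below a small constant, and $c[k]=0$ when $|k_1-z|\ge\kappa/\theta$. For small $\theta$, the maximum of $|\pi|$ on $U_z$ is at most a constant times its root mean square on the latter set. If the sum in (3) were at most $\varepsilon/\theta$, we would have $|\pi|\lesssim\sqrt\varepsilon$ on $U_z$. For small $\varepsilon$, the indices near $z$ would then give a contradiction. This proves (3).

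Call a tile *served* if $a$ is a polynomial of degree at most $p^2$ on neither of its probes. The tiles are disjoint, and each unserved tile contributes $\gtrsim\delta^2/\theta$ to the error. It is therefore enough to show that $O(\nu(1+d\theta/\delta)+\Lambda M)$ tiles are served.

A real number belongs to the $k_1$-range, or to the $k_2$-range, of $O(1+d\theta/\delta)$ tiles. For each of the $\nu$ squares, discard the tiles whose range in either coordinate straddles a side of the square. Discard also those whose $w$-range contains an endpoint of one of the $O(1)$ intervals that make up $\{|P'|>\theta/4\}$. This removes $O(\nu(1+d\theta/\delta))$ tiles.

A remaining served tile meets one of the $\nu$ squares, hence lies in it. By (B1), each of its probes is divided by one of the at most $4M$ cuts, and these cuts belong to that square. There are two cases.

Suppose that $|P'|>\theta/4$ on the $w$-range of the tile. A cut that divides $L_z$ satisfies $|P(w)|\le\kappa$ somewhere in the $w$-range of $L_z$. For a given cut, the set $\{|P|\le\kappa,\ |P'|>\theta/4\}$ is a union of $O(1)$ intervals of length $O(1/\theta)$. It meets the $w$-ranges of $O(1)$ lower probes. This case accounts for $O(M)$ tiles.

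Suppose that $|P'|\le\theta/4$ on the $w$-range of the tile, and consider a cut that divides $U_z$. If $P$ is constant, then $k^0\in U_z$, which happens for at most one tile. Otherwise the cut hits $U_z$. If it hits two probes $U_z$ and $U_{z'}$ of one ramp within one interval of $\{|P'|\le\theta/4\}$, then

$$|D(z)-D(z')|\le\frac\theta4\Big(|z-z'|+\frac{4\kappa}\theta+|D(z)-D(z')|\Big).$$

Since $|D(z)-D(z')|\ge\theta|z-z'|$ and $\theta\le1$, we get $|z-z'|\le2\kappa/\theta$, so $z=z'$. This case accounts for $O(\Lambda M)$ tiles. ∎

If $W_\delta^o$ is not included in $V_N$, the lemma applies with $M=\nu=0$.

To apply it to the estimator, we work on the event

$$\mathcal E=\{\sigma|W_e|\le T/2\text{ for every vector }e\text{ of the dictionary}\}.$$

Its complement has probability at most $K_N^{1-\lambda^2/8}\le1/2$. On $\mathcal E$, each vector kept by the thresholding satisfies $|\langle f,e\rangle|\ge T/2$. Hence, in every square $S$ of the selected basis,

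$$\#\{\text{vectors kept in }S\}\le4T^{-2}\sum_{k\in S}|\langle f,\psi^o_{\delta,k}\rangle|^2.\tag{4}$$

This does not use the way in which the basis is selected. The lower bounds below thus remain true if an oracle chooses the basis.

### 3.3. Risk at a tangency

**Theorem 2.** *Let $m\ge2$ be even and $f=f_\Delta$ with $\Delta(x_1)=(x_1-1/2)^m$. There is $c>0$ such that, for every $n$ and all small enough $T$, the bandlet estimator satisfies*

$$E\|f-F\|^2\ge c\,T^{4m/(3m-1)}.$$

The two edges are polynomial and meet at one point. The exponent is smaller than $2\alpha/(\alpha+1)$ when $\alpha>2m/(m-1)$. An ordinary tangency, $m=2$, gives $T^{8/5}$ and rules out the rate of [10] for all $\alpha>4$. Each $\alpha>2$ is ruled out by some $m$.

*Proof.* We take the point of contact as the origin, and identify an index $k$ with the position of the point $\delta k$. Let $\eta$ and $\varepsilon$ be small constants, chosen in this order. Choose an admissible scale $\delta=\mu_0^{2m-1}$ such that $\mu_0^{3m-1}$ is at most $\varepsilon T^2$ and comparable to it.

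For $\mu_0\le\mu\le\eta$, each of the two intervals $\pm[\mu,2\mu]$ is a ramp, with $d=\mu^m$, $\theta=\mu^{m-1}$ and $\ell=\mu$. We use one ramp at a time, so $\Lambda=1$. Near the origin, each column has $O(1)$ nonzero coefficients, of size $O(\delta)$. Together with (2), this shows that the coefficients with abscissa in $[-r,r]$ have energy $O(r\delta)$ for all $r\ge\delta$.

Assume that $\mathcal E$ holds, and consider the selected squares that meet the probes of $[\mu_0,2\mu_0]$.

Suppose first that all nonzero coefficients of $f$ in these squares have abscissa at most $6\mu_0/\eta$ in absolute value. By (4),

$$\nu\le M\lesssim\frac{\mu_0\delta}{\eta T^2}\le\frac\varepsilon\eta\,\mu_0^{1-m}.$$

Here $d\theta=\delta$ and $\ell\theta/\delta=\mu_0^{1-m}$. For small $\varepsilon/\eta$, Lemma 2 gives $\|f-F\|^2\ge c_1\mu_0\delta$.

Otherwise, in one of these squares $S$, the largest absolute abscissa $r$ of a nonzero coefficient exceeds $6\mu_0/\eta$. This coefficient lies within $O(\delta)$ of the support of $f$, and $r\le3/8+O(\delta)$. Its ordinate therefore has the same sign as its abscissa, and absolute value at least $r/2$. As $S$ also meets $[0,3\mu_0]^2$, it contains one of the two squares $\pm[3\mu_0,r/2]^2$.

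It follows that $S$ contains all the probes of one of the ramps $\pm[\mu,2\mu]$, where $\mu=\eta r$. For this ramp, $\nu\le1$ and $M\lesssim r\delta/T^2$, so

$$\frac{\nu(1+d\theta/\delta)+M}{\ell\theta/\delta}\lesssim\frac\delta{\mu^m}+\mu^{m-1}+\frac{\delta^2}{\eta\mu^{m-1}T^2}\le\mu_0^{m-1}+\eta+\frac\varepsilon\eta .$$

Lemma 2 applies again, and gives $\|f-F\|^2\ge c_1\mu\delta\ge c_1\mu_0\delta$.

Finally, $\mu_0\delta=\mu_0^{2m}\asymp T^{4m/(3m-1)}$ and $\mathbb P(\mathcal E)\ge1/2$. ∎

### 3.4. Maximum risk

A $\mathbf C^\alpha$ gap of size $d$ can keep a slope of order $d^{1-1/\alpha}$ over a fixed length, by oscillating. This is the worst configuration.

**Theorem 3.** *Let $\alpha>1$ and $G\ge2$, and let $L$ be large enough. For small $\sigma$ and $n$ given by (1), the bandlet estimator satisfies*

$$\sigma^{\frac{4\alpha-2}{3\alpha-1}}\lesssim\sup_{f\in\mathcal F_\alpha(G,L)}E\|f-F\|^2\lesssim|\log\sigma|^3\,\sigma^{\frac{4\alpha-2}{3\alpha-1}}.$$

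*The lower bound holds for every $n$, and already on sharp images with two disjoint edges.*

The upper bound is proved in the Appendix.

*Proof of the lower bound.* Put $\beta=2-1/\alpha$, so that the exponent is $2\beta/(\beta+1)$. Choose an admissible scale $\delta=d^\beta$ such that $\delta d$ is at most $\varepsilon\sigma^2$ and comparable to it. Put $\mu=d^{1/\alpha}$ and $\theta=d/\mu$, so that $d\theta=\delta$. Let $B\ge0$ be smooth and supported in $[0,3]$, with $B'=1$ on $[1,2]$. Define

$$\Delta(x_1)=d+d\sum_{0\le j<\lfloor1/(25\mu)\rfloor}B\Big(\frac{x_1-0.4}\mu-5j-\omega_j\Big),\qquad\omega_j\in[0,1].$$

The $\mathbf C^\alpha$ norm of $\Delta$ is bounded. Each term provides a ramp of length $\mu$ on which $\Delta'=\theta$, and $\ell\asymp1$.

A flow could resonate with a periodic gap, so we draw the $\omega_j$ independently and uniformly. Fix a cut with nonconstant $P$. Upper probes can occupy $O(d/\delta)=O(1/\theta)$ heights, and $P$ takes these values at $O(1/\theta)$ points.

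Such a point has a height $v$ and a real abscissa $k_1$, which determines the only ramp $j$ that it can hit. A hit requires that $\delta k_1$ lie in this ramp and that $|D(k_1)-v|\le3\kappa$. On the ramp, $D(k_1)$ is an affine function of $\omega_j$ with slope $-1/\theta$. These two conditions therefore hold with probability $O(\theta)$.

Hits on the different ramps are thus contained in independent events whose probabilities sum to at most a constant $C$. At least $\Lambda$ of these events occur with probability at most $C^\Lambda/\Lambda!$. There are $N^{O(1)}$ cuts, so we can fix the $\omega_j$ in such a way that no cut hits more than $\Lambda\lesssim\log N$ ramps.

For this image, (2), (4) and $K_N\ge N$ give, on $\mathcal E$,

$$2\nu+\Lambda M\lesssim\frac{\delta\log N}{T^2}\le\frac\delta{\sigma^2}\le\frac\varepsilon d=\varepsilon\,\frac\theta\delta .$$

For small $\varepsilon$, Lemma 2 yields $\|f_\Delta-F\|^2\gtrsim\delta\asymp\sigma^{2\beta/(\beta+1)}$. ∎

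These images have disjoint edges, so they belong to the model of [10]. The constant in the bandlet risk bound is therefore not controlled by the Hölder norms and the number of edges. They are also differences of two images with one edge each. Decay of coefficients in a fixed frame is stable under sums, so for $\alpha\ge2$ curvelet thresholding estimates them at the rate $\sigma^{4/3}$ up to logarithms [4]. On these images the fixed frame beats the adaptive basis by a power of $\sigma$, however large $\alpha$ is.

## 4. Best basis estimation and trapezoids

### 4.1. Dictionary of orthogonal trapezoid bases

We now take for $V_N$ the functions that are constant on the pixels of the $n\times n$ grid, and we identify a pixel with its centre. Fix an integer $p\ge2$. Let $\mathcal P_n$ be the set of polynomials in one variable, of degree less than $p$, with coefficients in $n^{-1}\mathbb Z\cap[-n,n]$. An *arc* is one of the following functions of $x_1$:

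- an element of $\mathcal P_n$;
- the inverse of a nonconstant $g\in\mathcal P_n$ on a maximal interval of monotonicity $[y,y']\subset[0,1]$, extended continuously by constants;
- one of the constants $y,y'$ of the previous item.

A *trapezoid* is a nonempty set of pixels of the form

$$\{x:\ \tau<x_1\le\tau',\ \ \chi(x_1)<x_2\le\chi'(x_1)\},$$

where $\chi,\chi'$ are arcs and $\tau,\tau'\in n^{-1}\mathbb Z$. There are $O(n^{2p})$ arcs and $O(n^{4p+2})$ trapezoids. Rectangles of pixels are trapezoids. A *recursive partition* is obtained by repeatedly splitting a trapezoid into two trapezoids.

For each trapezoid $E$, fix an orthonormal basis $\mathcal B_E$ of the functions of $V_N$ supported on $E$, whose first vectors span the polynomials of degree at most $p^2$ sampled on $E$. A basis of $\mathcal D_N$ is the union of the $\mathcal B_E$ over a recursive partition of the grid. Thus $N\le K_N\lesssim N^{2p+2}$.

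The cost of a basis is additive, as in the algorithm of Coifman and Wickerhauser [6]. The smallest cost $\mathcal L(E)$ of a recursive partition of $E$ satisfies

$$\mathcal L(E)=\min\Big\{\sum_{e\in\mathcal B_E}\min(X_e^2,T^2),\ \min_{E=E'\sqcup E''}\big(\mathcal L(E')+\mathcal L(E'')\big)\Big\},$$

where $E'$ and $E''$ are trapezoids. Running through the trapezoids by increasing cardinality gives the exact best basis in $N^{O(p)}$ operations. This search is much slower than a quadtree search, but its exponent does not depend on the number of edges.

### 4.2. Approximation in trapezoid dictionaries

The first step is to cut an arrangement of curves into few trapezoids. We adapt the argument of [14, 15] to the grid, with no assumption of general position.

**Lemma 3.** *Let $Q$ be a dyadic square of pixels, and consider $J\ge1$ curves of the form $x_2=g(x_1)$ or $x_1=g(x_2)$, with $g\in\mathcal P_n$. Then $Q$ has a recursive partition into $O(J^2)$ trapezoids, each of which lies in one of the two closed sides of every curve.*

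*Proof.* Leave the vertical lines aside. Take the $O(J)$ arcs attached to the other curves, together with the bottom and the top of $Q$. If each inequality $x_2>\chi(x_1)$ has a constant truth value on a trapezoid, then the trapezoid lies on one side of each of these curves. For a curve $x_1=g(x_2)$, this is because it lies in one slab of monotonicity and on one side of the inverse branch.

In each column of $Q$, order the arcs by their values, breaking ties by a fixed numbering. Arcs are semialgebraic functions whose complexity is bounded in terms of $p$, so two arcs exchange their order $O(1)$ times. Insert fictitious columns, which carry an order and no pixel, so that consecutive orders differ by at most one transposition of neighbours. This can be done with $O(1)$ transpositions per pair of arcs.

Start from $Q$, with its bottom and top, and insert the other arcs in a uniformly random order. A current cell consists of an interval of columns, a floor and a ceiling, which are consecutive among the inserted arcs in each of these columns. To insert $\chi$, cut the interval of each cell wherever $\chi$ exchanges its order with the floor or the ceiling. Then split along $\chi$ the parts in which it lies between them. Once the cells without pixels are ignored, this is a recursive partition with the required property.

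A final cell begins in the first column, which happens for $O(J)$ cells, or just after a transposition. At the transposition of two arcs, cuts are made only when the later arc is inserted, and only in the two cells adjacent to the earlier one. Hence at most $3+Y_++Y_-$ final cells begin there, where $Y_+$ and $Y_-$ count the consecutive arcs just above and just below the pair that are inserted after both.

If neither arc is a side of $Q$, then

$$\mathbb P(Y_\pm\ge j)\le\frac2{(j+1)(j+2)},$$

so $EY_\pm\le1$. The $O(J)$ transpositions that involve a side of $Q$ contribute $O(J)$ cells each. Some insertion order therefore gives $O(J^2)$ cells.

Finally, cut along the vertical lines. Each of them divides $O(J)$ cells. ∎

**Theorem 4.** *Let $1<\alpha\le p$. For small enough $T$, all $n\ge T^{-2}$ and all $f\in\mathcal F_\alpha(G,L)$, the trapezoid dictionary satisfies*

$$\min_{\mathcal M\in\mathcal C_N}\big(\|f-P_{\mathcal M}f\|^2+T^2\dim\mathcal M\big)\lesssim T^{2\alpha/(\alpha+1)}.$$

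*Proof.* Put $t=T^{2\alpha/(\alpha+1)}\ge1/n$. It suffices to find a recursive partition into $O(t^{-1/\alpha})$ trapezoids, and a sampled polynomial on each, with a total squared error $O(t)$.

The pieces are bounded and of bounded variation, so $\|f(\cdot+y)-f\|^2\lesssim|y|$. Convolving $f$ with a smooth kernel of mass one and width $t$ thus causes a squared error $O(t)$. We may therefore assume that $f$ is blurred by a kernel of width $b=s+t\le1$.

Then $|\nabla f|\lesssim1/b$ everywhere, and $|\nabla f|\lesssim1$ where all edge functions are far. The pixels on which some edge function is $O(b)$ have total area $O(b)$. Sampling $f$ at the centres of the pixels causes a squared error $O(n^{-2}/b)=O(t)$, and it remains to approximate these samples.

Put $\rho=(t/b)^{1/(2\alpha)}$, so that $\rho b\ge t$. Let $R$ be the largest dyadic number not exceeding $b^{1/\alpha}$. Build a quadtree as follows. A square on which all edge functions are far is split while its side exceeds $t^{1/(2\alpha)}$. Any other square is split while its side exceeds $R$.

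There are $O(1/r)$ squares of the second kind with side $r\ge R$. The tree thus has $O(t^{-1/\alpha})$ leaves, of which $O(1/R)$ are of the second kind. On the leaves of the first kind, Lemma 1 gives a uniform error $O(\sqrt t)$.

Let $Q$ be a leaf of the second kind. Draw $O(1/\rho)$ horizontal and vertical grid lines with spacing $\asymp\rho R$. For each edge function $x_2-\gamma(x_1)$, round the Taylor polynomial of $\gamma$ at the centre of $Q$ to some $g\in\mathcal P_n$. On $Q$,

$$|\gamma-g|\le C_1b,\qquad|\gamma'-g'|\lesssim b/R.$$

Choose $w\in n^{-1}\mathbb Z\cap[\rho b,2\rho b]$ and draw the curves

$$x_2=g(x_1)+jw,\qquad|j|\le\lceil(L+1+C_1)/\rho\rceil .$$

Do the same for the edge functions with exchanged coordinates. There are $O(1/\rho)$ curves in all, and Lemma 3 divides $Q$ into $O(\rho^{-2})$ trapezoids, whatever the relative position of the edges. Over all these leaves, this makes $O(\rho^{-2}/R)=O(t^{-1/\alpha})$ trapezoids.

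Each of them has diameter $O(\rho R)$. For a given edge function, a trapezoid lies either beyond the outermost of the parallel curves or between two consecutive ones. In the first case the edge function is far. In the second its oscillation is at most $w+O(\rho R\cdot b/R)=O(\rho b)$. Lemma 1 therefore applies.

Where all edge functions are far, the error is $O((\rho R)^\alpha)=O(\sqrt t)$. On the other trapezoids, some edge function is $O(b)$. They have total area $O(b)$, and contribute a squared error $O(b\rho^{2\alpha})=O(t)$. ∎

### 4.3. Trapezoid estimators

The estimator is defined by $\sigma$, $\lambda$ and $p$. It uses no knowledge of $\alpha$, $G$, $L$ or the kernel.

**Theorem 5.** *Let $p\ge2$, let $n$ be given by (1), and let $F$ be the best basis estimator of the trapezoid dictionary. It is computed in $N^{O(p)}$ operations. For every $\alpha\in(1,p]$ and all $G$ and $L$, there is a constant $C$ such that, for small enough $\sigma$,*

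$$\sup_{f\in\mathcal F_\alpha(G,L)}E\|f-F\|^2\le C\big(|\log\sigma|\,\sigma^2\big)^{\frac\alpha{\alpha+1}}.$$

*Proof.* The number of operations was obtained in Section 4.1. Since $N\le K_N\lesssim N^{2p+2}$, we have $T^2\asymp\sigma^2|\log\sigma|$ and $n\ge\sigma^{-2}\ge T^{-2}$. Theorem 4 bounds the minimum in Theorem 1 by $O(T^{2\alpha/(\alpha+1)})$, and the term $64\sigma^2/K_N$ is of smaller order. ∎

## Appendix. Proof of the upper bound of Theorem 3

Put $\beta=2-1/\alpha$ and $\alpha'=\min(\alpha,2)$, so that $1<\beta<\alpha'$. The proof rests on a bound for the angles between close edges.

For a dyadic square $Q\subset[0,1]^2$ of side $R$ and centre $x_Q$, call an edge function *active* if $|\varphi|<2(L+1)R$ somewhere in $Q$. There are $O(1/R)$ squares with an active function. For such a square, put

$$\theta_Q=R^{1-1/\alpha}+\max_{\varphi_1,\varphi_2\text{ active}}\big|\det(\nabla\varphi_1(x_Q),\nabla\varphi_2(x_Q))\big| .$$

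On a fixed dilate of $Q$, each $\nabla\varphi$ varies by $O(R^{\alpha'-1})=O(R^{1-1/\alpha})$.

**Lemma 4.** $\sum_Q\theta_Q\lesssim R^{-1/\alpha}$.

*Proof.* Group the squares according to their dyadic ancestor of side $\asymp R^{1/\alpha}$. There are $O(R^{-1/\alpha})$ groups. In one group, replace each edge function $\varphi$ by its Taylor polynomial $\bar\varphi$ of degree $q$. This changes $\varphi$ by $O(R)$ and its gradient by $O(R^{1-1/\alpha})$. Hence

$$\theta_Q\lesssim R^{1-1/\alpha}+\sum_{\varphi_1,\varphi_2\text{ active}}R^{-2}\int_Q|\det(\nabla\bar\varphi_1,\nabla\bar\varphi_2)| .$$

The map $(\bar\varphi_1,\bar\varphi_2)$ sends the squares of the group where both functions are active into a set of area $O(R^2)$. By Bézout's theorem, it takes each value at most $q^2$ times at points where its Jacobian is nonzero. By the area formula, the second term sums to $O(1)$ over the group. The first term sums to $O(R^{-1/\alpha})$ over all squares. ∎

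*Proof of the upper bound.* Put $t=\sigma^{2\beta/(\beta+1)}\ge1/n$. We discard the scales $\delta\le t$, whose energy is $O(t)$ by (2). We keep all the coefficients at scales $\delta>t^{1/(2\alpha')}$, whose number is $O(t^{-1/\alpha'})=O(t^{-1/\beta})$.

There remain $O(\log N)$ detail spaces. We show that, in each of them, $O(t^{-1/\beta}\log N)$ bandlets of one basis give a squared error $O(t)$. Theorem 1 then bounds the risk by a multiple of

$$t\log N+T^2t^{-1/\beta}\log^2N\lesssim t\,|\log\sigma|^3 .$$

Fix such a space $W^o_\delta$. The coefficients of $f$ are $\delta f_\delta(\delta k)$, where $f_\delta=f\star\delta^{-2}\psi^o(-\,\cdot/\delta)$. Thus $f_\delta$ is the convolution of $\tilde f$ with a kernel of regularity $\alpha'$ and width $b=s+\kappa_0\delta$, where we may take $\kappa_0\ge1$. Where all edge functions are far, the vanishing moments give $|f_\delta|\lesssim\delta^{\alpha'}\le\sqrt t$. The corresponding coefficients have total energy $O(t)$.

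Put

$$\rho=(t/b)^{1/(2\alpha')},\qquad r=\min\big((\rho b)^{1/\beta},\ \rho b^{1/\alpha'}\big),$$

so that $t\le\rho b\le r$. Let $R$ be the largest dyadic number not exceeding $\max(r,b)$. In a square $Q$ of side $R$, the edge functions that are not active are far.

If $Q$ has an active function, divide it into dyadic squares whose side $r_Q$ is the largest dyadic number not exceeding $\min(r,\rho b/\theta_Q)$. Since $\theta_Q\lesssim1$, we have $r_Q\gtrsim\rho b$. By (B2), we can give all these squares an affine flow within an angle $O(1/n)$ of the level line at $x_Q$ of one active function. Cut them along this flow into strips of width $\rho b$.

Each strip lies in a rectangle of size $2r_Q\times\rho b$ parallel to the flow, and the rectangles arising from $Q$ have bounded overlap. On one of them, every active function has oscillation

$$O\big(\rho b+r_Q(\theta_Q+1/n)\big)=O(\rho b).$$

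Keep the strips on which some edge function is not far, and approximate $f_\delta$ by zero elsewhere. Lemma 1, with the exponent $\alpha'\le2$, approximates $f_\delta$ on each kept strip by an affine function, with error $O(\rho^{\alpha'})$. The kept strips lie where some edge function is $O(b)$, so they contain $O(b/\delta^2)$ points $\delta k$. The squared error on their coefficients is $O(b\rho^{2\alpha'})=O(t)$.

The rectangles of the strips kept in $Q$ lie in a set of area $O(Rb)$, so there are $O(R/(\rho r_Q))$ of them. By Lemma 4, the total number of kept strips is at most a multiple of

$$\sum_Q\frac R\rho\Big(\frac1r+\frac{\theta_Q}{\rho b}\Big)\lesssim\frac1{\rho r}+\frac{R^{\beta-1}}{\rho^2b}.$$

Since $\rho^{1+\beta}b\ge\rho^{2\alpha'}b=t$, the first term satisfies

$$\frac1{\rho r}=\max\big((\rho^{1+\beta}b)^{-1/\beta},\ t^{-1/\alpha'}\big)\le t^{-1/\beta}.$$

If $r\ge b$, then $R\le r$ and $r^\beta\le\rho b$, so the second term is at most the first. If $r<b$, it is at most $\rho^{-2}b^{-1/\alpha}\le t^{-1/\alpha'}$. There are thus $O(t^{-1/\beta})$ kept strips.

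Each strip is a band, and by (B2) its affine function uses $O(\log N)$ bandlets. When $r_Q<\delta$, a strip contains at most one point $\delta k$, and we use squares with one index instead. This gives the required $O(t^{-1/\beta}\log N)$ bandlets. ∎
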